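# The Optimal Hash Length for Small-Margin Classification When Both Instance and Classifier Are Hashed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaram and Scholz showed that a linear classifier with angular margin $\epsilon$ can be applied, with label error $\delta$, to random hyperplane hashes of $\ln(1/\delta)/(2\epsilon^2)$ bits. The instance and the classifier are both hashed. We determine the shortest length that any data-independent scheme can achieve in this setting, as $\epsilon\to0$ and in dimensions much larger than the hash length. For every error rate $\delta\le0.49$, constant or vanishing, it is
$$(1+o(1))\,\frac{Q^{-1}(\delta)^2}{2c_*\epsilon^2},\qquad c_*=2.786\ldots,$$
where $Q$ is the Gaussian tail function. Random hyperplanes have $2$ in place of $c_*$. The optimum is approached by quantizing random projections in blocks and classifying linearly over the decoded blocks. The lower bound allows arbitrary hash functions and decision rules. We also find the optimal trade-off between unequal hash lengths of bounded ratio, and the sharp length for preserving all labels of a large data set.

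## 1 Introduction

A system that deploys classifiers on remote clients pays for every bit of the documents and models it stores or transmits. Rajaram and Scholz [1] proposed to represent both by random hyperplane hashes (RHH) [2]. Their Theorem 1 says that $k\ge\ln(1/\delta)/(2\epsilon^2)$ bits preserve the label of an instance of angular margin $\epsilon$ with probability $1-\delta$. Their Theorem 2 extends this to the margin of $n$ instances.

We ask how short the hashes can be if the hash functions and the decision rule may be chosen freely. We answer this up to a factor $1+o(1)$ for small margins and high dimensions. There are two contributions.

(i) With $k$ bits for the instance and a comparable number $\ell$ of bits for the classifier, and with $k\epsilon^2$ bounded away from zero, the optimal label error is $Q\big((1+o(1))\pi\epsilon\sqrt{\Psi(k,\ell)}\big)$ for an explicit function $\Psi$ (Theorem 1). For $k=\ell$ this saves 28% of the bits that RHH needs, and no scheme saves more.

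(ii) For $k=\ell$, $\delta\le1/2$ and $n/\delta\to\infty$, the optimal length for preserving all $n$ labels with probability $1-\delta$ is $(1+o(1))\ln(n/\delta)/(c_*\epsilon^2)$. Our scheme also guarantees a larger normalized margin than the one proved for RHH (Theorem 2).

Lower bounds of order $\epsilon^{-2}$ and $\epsilon^{-2}\ln(1/\delta)$, without sharp constants, are known for closely related problems [3,4]. Li et al. [5] compare particular scalar quantizers of random projections. Hadar et al. [6] find the exact constant for estimating a correlation in mean square, in a model where the estimator sees one of the two vectors in full. Dikshtein et al. [7] study two-sided compression of a single pair of weakly correlated variables.

The closest work is that of Ordentlich and Polyanskiy [8]. They determine the least mean squared error for the inner product of two independent Gaussian vectors quantized at equal rates. At low rates it is best to reduce the dimension and spend about $0.906$ bits on each remaining coordinate. For $k=\ell$, the optimization defining $\Psi$ is theirs, and our upper bound follows their allocation of bits.

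The main new step is the lower bound. The squared-error converse controls one second moment at correlation zero. A label error depends on the whole distribution of the likelihood ratio, including its far tail, and we control this distribution for arbitrary hash functions.

Sec. 2 describes the hashing scheme and its basic properties. Sec. 3 proves the error bounds, compares them with RHH, and treats margins. Sec. 4 concludes.

## 2 Random Codebook Hashing

**Definition 1 (Hashing scheme).** *A $(k,\ell)$-scheme on $\mathbb R^m$ is a random triple of measurable maps*
$$f:\mathbb R^m\to\{0,1\}^k,\qquad g:\mathbb R^m\to\{0,1\}^\ell,\qquad \psi:\{0,1\}^{k+\ell}\to\{\pm1\},$$
*drawn independently of the data. For a classifier $h$, it gives the instance $x$ the label $\psi(f(x),g(h))$.*

**Definition 2 (Random codebook hashing, RCH).** *Fix finite sets $\mathcal C,\mathcal C'$ of unit vectors in $\mathbb R^d$, and draw independent $d\times m$ matrices $M_1,\dots,M_B$ with i.i.d. $\mathcal N(0,1)$ entries. Hash $x$ with $\mathcal C$ and $h$ with $\mathcal C'$ by Algorithm 1. The decoded hashes $x',h'\in\mathbb R^{Bd}$ are the concatenations of the selected codewords. The label is the sign of $\langle h',x'\rangle$.*

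```
Require: vector x, codebook C, matrices M_1, ..., M_B
  for j = 1, ..., B do
      c_j <- the codeword c in C that maximizes <c, M_j x>
  return the indices of c_1, ..., c_B
```
**Algorithm 1.** Random codebook hashing

RHH is the case $d=1$. Choosing the best of several directions is familiar from [9,10], and blockwise quantization from [11]. The next function describes the best choice of parameters.

**Definition 3.** *For $k,\ell>0$, let*
$$\Psi(k,\ell)=\max_{w>0}\;w\,(1-4^{-k/w})(1-4^{-\ell/w}),\qquad c_*=\tfrac{\pi^2}{2}\Psi(1,1).$$

**Lemma 1.** *There are $\beta,\beta'\in(0,1)$ such that $\Psi(k,\ell)=(\beta k+\beta'\ell)\ln4$ and*
$$(1-e^{-r})(1-e^{-r'})\le\beta r+\beta'r'\qquad\text{for all }r,r'\ge0.\tag{1}$$
*There is a maximizer $w$ for which $\lambda=1-4^{-k/w}$ and $\lambda'=1-4^{-\ell/w}$ satisfy $\lambda+\lambda'>1$.*

*Proof.* Let $F(r,r')$ be the left side of (1). The function $\phi(r)=r/(e^r-1)$ decreases strictly from $1$ to $0$. Hence the curve $\phi(r)+\phi(r')=1$ has exactly one point $(r_0,r_0')$ with $r_0/r_0'=k/\ell$. Let $(\beta,\beta')$ be the gradient of $F$ at that point. The equation of the curve gives $F(r_0,r_0')=\beta r_0+\beta'r_0'$.

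The ratio $F/(\beta r+\beta'r')$ tends to zero at the boundary of the quadrant and at infinity, so it has an interior maximum. Every stationary point lies on the curve and satisfies $(e^{r'}-1)/(e^r-1)=\beta/\beta'$. This quotient is strictly monotone along the curve. So $(r_0,r_0')$ is the only stationary point, and (1) follows.

By (1), every $w$ gives a value of at most $(\beta k+\beta'\ell)\ln4$, with equality at $w=k\ln4/r_0$. Finally, $\phi(r)>e^{-r}$ implies $e^{-r_0}+e^{-r_0'}<1$. □

For $k=\ell$ we have $e^{r_0}=1+2r_0$. This gives $\lambda\approx0.7153$, $k/w\approx0.906$, $\Psi(k,k)\approx0.5646\,k$ and $c_*\approx2.786$.

Write $P_\rho$ and $E_\rho$ for the law and expectation of standard Gaussian vectors $Z,Z'$ with $E_\rho ZZ'^T=\rho I$. Matrices and tensors carry the Frobenius inner product and norm $|\cdot|$. We use $\|\cdot\|_p$ for $L^p$ norms.

**Lemma 2.** *Let $\xi=\xi(Z)$ and $\xi'=\xi'(Z')$ be square-integrable and vector-valued. Then*
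$$E_\rho\langle\xi,\xi'\rangle=\sum_{j\ge0}c_j\rho^j,\qquad\sum_j|c_j|\le\|\xi\|_2\|\xi'\|_2,\tag{2}$$
*where $c_0=\langle E\xi,E\xi'\rangle$ and $c_1=\langle E\xi Z^T,E\xi'Z'^T\rangle$. Also $|E\xi Z^T|\le\|\xi\|_2$, and*
$$E_\rho\langle\xi,\xi'\rangle^2\le2E_0\langle\xi,\xi'\rangle^2+2\rho^2\|\xi\|_4^2\|\xi'\|_4^2.\tag{3}$$

*Proof.* The first claims are the Hermite expansion and Bessel's inequality [12]. Here $c_j$ is the inner product of the components of degree $j$. For (3), apply (2) to $\xi\xi^T$ and $\xi'\xi'^T$ at $\rho$ and at $-\rho$, and add. Both expectations are nonnegative, and the odd terms cancel. □

**Lemma 3 (Codebooks).** *Fix $\ell/k$ and $\eta\in(0,1)$. With $w,\lambda,\lambda'$ as in Lemma 1, put $R=k/w$ and $R'=\ell/w$. There are a dimension $d$ and codebooks indexed by at most $Rd$ and $R'd$ bits, whose best-codeword maps $q,q'$ are odd and satisfy the following. For $\zeta=\langle q(Z),q'(Z')\rangle$ and $0\le c\le1$,*
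$$E_c\zeta\ge\mu c-\nu c^3,\qquad|E_c\zeta^2-1/d|\le c^2,$$
*where $0\le\nu<\mu$ and $\mu^2\ge(1-\eta)\lambda\lambda'$. If $k=\ell$, one may take $q=q'$ and $\nu=0$.*

*Proof.* For fixed $\vartheta\in(0,\pi/2)$, the unit sphere of $\mathbb R^d$ can be covered by $(\sin\vartheta)^{-d(1+o(1))}$ caps of angular radius $\vartheta$ [13]. Take $\sin\vartheta$ slightly larger than $2^{-R}$, and take $d=2^s$ large.

Index the coordinates by $\mathbb F_2^s$. Close the set of cap centres under the group generated by $-I$, translations of the indices, and multiplications by characters. This group has order $2d^2$, so the resulting codebook fits in $Rd$ bits.

Ties have probability zero, so $q$ commutes with the group almost everywhere. In particular it is odd. Only scalar matrices commute with the group. Hence $Eqq^T=I/d$ and $EqZ^T=\sqrt{W/d}\,I$, where
$$W=(E\langle q(Z),Z\rangle)^2/d\ge(1-o(1))\cos^2\vartheta.$$
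So $W$ can be made at least $\lambda$ minus an arbitrarily small amount. Construct $q'$ and $W'$ in the same way.

In (2), only odd degrees occur and $c_1=\mu:=\sqrt{WW'}$. The remaining coefficients have absolute sum at most $\nu:=\sqrt{(1-W)(1-W')}$. We may assume $W+W'>1$, which is equivalent to $\nu<\mu$. If $q=q'$, all coefficients are nonnegative, so $\nu=0$ works. The second-moment bound is (2) applied to the even functions $qq^T$ and $q'q'^T$. □

## 3 Classifiers over Hashes of Optimal Length

**Definition 4 (Robust pairs and optimal error).** *As in [1], the angular margin of $x$ with respect to $h$ is $|\frac12-\frac1\pi\arccos(\cos(h,x))|$. The pair is $\epsilon$-robust if this margin is at least $\epsilon$, that is, if*
$$|\cos(h,x)|\ge\theta:=\sin(\pi\epsilon).$$
*The error of a scheme is the supremum, over $\epsilon$-robust pairs, of the probability that its label differs from $\operatorname{sign}\langle h,x\rangle$. Let $\delta^*$ be the infimum of this error over all $(k,\ell)$-schemes on $\mathbb R^m$.*

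**Theorem 1.** *Let $\epsilon\to0$. Suppose that $\ell/k$ is bounded away from $0$ and $\infty$, that $k\epsilon^2$ is bounded away from $0$, and that $m/k\to\infty$. Then*
$$Q^{-1}(\delta^*)=(1+o(1))\,\pi\epsilon\sqrt{\Psi(k,\ell)}.\tag{4}$$
*RCH attains this error without any condition on $m$.*

*In particular, let $\delta=\delta(\epsilon)\in(0,0.49]$ and $m\epsilon^2/Q^{-1}(\delta)^2\to\infty$. Then the least common length $k=\ell$ that achieves error $\delta$ is $(1+o(1))\,Q^{-1}(\delta)^2/(2c_*\epsilon^2)$.*

From now on $\kappa=k+\ell$ and $\Psi=\Psi(k,\ell)$. The ratio $\ell/k$ stays bounded as in the theorem, so $\Psi$ has order $\kappa$. Limits are taken along arbitrary sequences, and error terms are therefore uniform in the dimension and the hash functions. The letter $C$ denotes constants.

The lower bound rests on two propositions, proved in Secs. 3.2 and 3.3. In both, $f$ and $g$ are deterministic with at most $2^k$ and $2^\ell$ values, and $\mathcal E$ is any event determined by $U=f(Z)$ and $V=g(Z')$.

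**Proposition 1.** *If $\kappa\to\infty$ and $\theta^2\kappa$ is bounded, then*
$$|P_\theta(\mathcal E)-P_{-\theta}(\mathcal E)|\le1-2Q(\theta\sqrt\Psi)+o(1).$$

**Proposition 2.** *If $\theta\to0$ and $\theta^2\kappa\to\infty$, then*
$$P_{\pm\theta}(\mathcal E)\ge e^{-(1+o(1))\theta^2\Psi/2}\,\big(P_0(\mathcal E)-o(1)\big).$$

*Proof of Theorem 1.* By passing to subsequences, assume that $\ell/k$ converges and that $\theta^2\kappa$ is either bounded or tends to infinity.

*Upper bound.* Take the codebooks of Lemma 3 for the limiting ratio, and use as many blocks $B$ as fit. Then $Bd\mu^2\ge(1-\eta-o(1))\Psi$. By oddness we may assume $c=\cos(h,x)\ge\theta$. The score $\langle h',x'\rangle$ is a sum of $B$ independent copies of $\zeta$ under $P_c$.

Since $|\zeta|\le1$, for $s>0$ we have
$$E_ce^{-s\zeta}\le1-s(\mu c-\nu c^3)+\tfrac12s^2e^s(1/d+c^2).$$
Put $s=d\mu\gamma\theta$ with $0<\gamma\le1$. The right side is convex in $c$. For small $\theta$ it is larger at $c=\theta$ than at $c=1$, because $\nu<\mu$. So it is maximized over $[\theta,1]$ at $\theta$. If $\gamma=1$ or $\nu=0$, Markov's inequality gives, uniformly in $\gamma$,
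$$\Pr\big(\langle h',x'\rangle\le(1-\gamma)\mu\theta B\big)\le\exp\big(-(1-\eta-o(1))\gamma^2\theta^2\Psi/2\big).\tag{5}$$
Since $Q^{-1}(\delta)\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$, this settles the case $\theta^2\kappa\to\infty$.

Suppose that $\theta^2\kappa$ is bounded. If $c\sqrt B\to\infty$, the error tends to zero by Chebyshev's inequality. If $c\sqrt B$ is bounded, then $\operatorname{Var}\zeta\to1/d$, and the central limit theorem bounds the error by $Q(\theta\sqrt{(1-\eta)\Psi})+o(1)$. Finally let $\eta\to0$.

*Lower bound.* Put $\theta'=(1+\eta)\theta$. Draw a uniform sign $y$, and draw $(x,h)$ from $P_{y\theta'}$. Then $y\langle x,h\rangle/|x|=\theta'|x|+\sqrt{1-\theta'^2}\,G$ with $G$ standard normal. If $|x|,|h|\in(1\pm\eta/10)\sqrt m$ and $|G|\le\eta\theta\sqrt m/10$, then $y\cos(h,x)\ge\theta$. Gaussian concentration thus gives, for some $c_\eta>0$,
$$\Pr\big(y\cos(h,x)<\theta\big)\le Ce^{-c_\eta\theta^2m}.\tag{6}$$

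Fix the randomness of the scheme. If $\theta^2\kappa$ is bounded, Proposition 1 gives $\Pr(\psi\ne y)\ge Q(\theta'\sqrt\Psi)-o(1)$. Otherwise, one of the events $\{\psi=\pm1\}$ has $P_0$-probability at least $1/2$, and Proposition 2 gives $\Pr(\psi\ne y)\ge e^{-(1+o(1))\theta'^2\Psi/2}$.

In both cases (6) is negligible in comparison, since $m/k\to\infty$. Average over the randomness of the scheme and let $\eta\to0$. □

### 3.1 What a Short Hash Can Retain

We discard hash values of Gaussian probability zero. The *centroids* of the two hashes are $a=E[Z\mid U]$ and $b=E[Z'\mid V]$. Part 2 of the next lemma, for $k=\ell$ and events of probability one, is essentially the converse of [8]. We need it for arbitrary sets of hash values.

**Lemma 4.**

1. *$EF(a)\le EF(Z)$ for convex $F$, so $Eaa^T\preceq I$. For $p\ge1$, $E|a|^p\le(C(\kappa+p))^{p/2}$ and $E_0|\langle a,b\rangle|^p\le(Cp(\kappa+p))^{p/2}$.*
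2. *Let $\mathcal A$ and $\mathcal B$ be events determined by $U$ and by $V$, with probabilities $p$ and $p'$. Then*
$$\big\langle E[1_{\mathcal A}aa^T],E[1_{\mathcal B}bb^T]\big\rangle\le pp'\Psi+C\sqrt\kappa.$$
*Each of the two matrices has norm at most $C\sqrt\kappa$.*

*Proof.* The law of $Z$ given $U=u$ has relative entropy $\ln(1/P(u))$ with respect to the standard Gaussian. Gaussians maximize entropy for given variances. So in any orthonormal basis,
$$\sum_i\big(a_i(u)^2+v_i(u)-1-\ln v_i(u)\big)\le2\ln\frac1{P(u)},\qquad v_i(u)=\operatorname{Var}(Z_i\mid U=u).\tag{7}$$
In particular $|a|^2\le2\ln(1/P(U))$. Also $\Pr(\ln(1/P(U))>k\ln2+s)\le e^{-s}$. These facts and Jensen's inequality prove part 1.

For part 2, assume $p,p'>0$. Work in an eigenbasis of $E[aa^T\mid\mathcal A]$, with decreasing eigenvalues $\lambda_i$. Put
$$v_i=E[v_i(U)\mid\mathcal A],\qquad\Delta_i=E[Z_i^2\mid\mathcal A]-1=\lambda_i+v_i-1,\qquad r_i=\Delta_i-\ln v_i\ge0.$$
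Bessel's inequality gives $\sum\Delta_i^2\le2/p$. Averaging (7) over $\mathcal A$ and using Jensen's inequality gives $\sum r_i\le k\ln4+2\ln(1/p)$. Since $v_i=e^{\Delta_i-r_i}\ge(1+\Delta_i)e^{-r_i}$,
$$\lambda_i\le(1+\Delta_i)(1-e^{-r_i})\le1-e^{-r_i}+|\Delta_i|.$$
Define primed quantities for $b$ in its own eigenbasis. By (1), Cauchy–Schwarz and $(1-e^{-r})^2\le r$,
$$\sum\lambda_i\lambda_i'\le\beta\sum r_i+\beta'\sum r_i'+\sqrt{\tfrac2p\textstyle\sum r_i'}+\sqrt{\tfrac2{p'}\textstyle\sum r_i}+\tfrac2{\sqrt{pp'}}.$$
Multiply by $pp'$ and apply von Neumann's trace inequality. The norm bound holds because each matrix lies between $0$ and $I$ and has trace at most $C\kappa$. □

The next lemma is a standard approximation by step functions, in the spirit of [14].

**Lemma 5.** *For all $K,\eta>0$ there is an integer $N$ with the following property. Let $U,V$ be independent, and let $\xi(U),\xi'(V)$ be vectors with $E|\xi|^2,E|\xi'|^2\le K$. Then there are classes $J(U),J'(V)\in\{0,\dots,N\}$ and numbers $|s_{jj'}|\le N$ such that*
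$$\Pr(J=0)\le\eta,\qquad\Pr(J'=0)\le\eta,\qquad E\big[1_{JJ'\ne0}(\langle\xi,\xi'\rangle-s_{JJ'})^2\big]\le\eta.$$

*Proof.* Let $\Pi$ project onto the top $r$ eigenvectors of $E\xi\xi^T$. The other eigenvalues are at most $K/r$, so $E\langle\xi-\Pi\xi,\xi'\rangle^2\le K^2/r$. Take $r=\lceil4K^2/\eta\rceil$.

Put $J=0$ if $|\xi|^2>K/\eta$. Otherwise let $J$ index the point nearest to $\Pi\xi$ in a sufficiently fine net of the $r$-dimensional ball of radius $\sqrt{K/\eta}$. Define $J'$ in the same way from $\xi'$, with the same $\Pi$. Let $s_{jj'}$ be the inner product of the net points. □

Both propositions reveal a small part of the Gaussian inputs and stop where the centroids change slowly. This use of a well-chosen time comes from stochastic localization [15].

Let $X_t$ be Brownian motion in $\mathbb R^m$, and let $U=f(X_1)$. Define
$$p_u(t,z)=\Pr(U=u\mid X_t=z),\qquad A_t=\nabla\ln p_U(t,X_t),\qquad H_t=\nabla^2\ln p_U(t,X_t).$$
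Given $X_t$, the hash $U$ is a $k$-bit function of the standard Gaussian $Z=(X_1-X_t)/\sqrt{1-t}$. Differentiating the Gaussian density gives
$$\sqrt{1-t}\,A_t=E[Z\mid U,X_t],\qquad(1-t)(H_t+A_tA_t^T)=E[ZZ^T-I\mid U,X_t].\tag{8}$$
So Lemma 4 applies conditionally to $\sqrt{1-t}\,A_t$.

The process $A_t$ is the Föllmer drift of $X$ given $U$; see [16]. It is a martingale for the filtration enlarged by $U$. Indeed, it is the projection of $(X_1-X_t)/(1-t)$, which is a martingale for the filtration enlarged by $X_1$. Itô's formula gives $dA_t=H_t(dX_t-A_t\,dt)$. Hence, for $s\le t\le1/2$,
$$E|A_t-A_s|^2=\int_s^tE|H_r|^2\,dr,\qquad\int_0^{1/2}E|H_r|^2\,dr\le C\kappa.\tag{9}$$
Define $p'_v,A'_t,H'_t$ in the same way from a Brownian motion $Y$ and $V=g(Y_1)$. These facts hold under any coupling of $X$ and $Y$.

### 3.2 Constant Error Rates

We show that the score of the experiment approximately satisfies a Stein identity, whose variance term is at most about $\Psi$.

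*Proof of Proposition 1.* Fix $\omega\in(0,1/4)$. Constants may depend on $\omega$. By (9), there is $t\in[\omega/2,\omega]$ with $E(|H_t|^2+|H_t'|^2)\le C\kappa$. We drop the subscript $t$ from $A,A',H,H'$.

For $|\rho|\le\theta$, realize $P_\rho$ by giving $(z,z')=(X_t,Y_t)$ cross-covariance $\rho I$ and making the later increments independent. Then $U$ and $V$ are independent given $(z,z')$. Put
$$S=\frac{\langle A,A'\rangle}{\sqrt\kappa},\qquad D=\frac{\langle H,H'\rangle}\kappa,\qquad\bar v=\frac\Psi{\kappa(1-\omega)^2},$$
and let $w^2=E[|H|^2\mid z]$ and $w'^2=E[|H'|^2\mid z']$. By Lemma 4, each conditional moment of $S$ given $(z,z')$ is bounded by a constant.

Gaussian integration by parts gives
$$\frac d{d\rho}E_\rho F(z,z')=E_\rho\sum_i\partial_{z_i}\partial_{z_i'}F.\tag{10}$$
The functions below have bounded derivatives of the required orders, since $|A|^2+|H|\le C(m+\ln(1/p_U))$. Applying (10) to $\sum_{(u,v)\in\mathcal E}p_u(t,z)p'_v(t,z')$ gives
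$$\frac d{d\rho}P_\rho(\mathcal E)=\sqrt\kappa\,E_\rho[1_{\mathcal E}S].\tag{11}$$

*Step 1: a Stein identity.* Let $\chi(s)=s^p$ for a fixed integer $p\ge0$, and let
$$F(z,z')=E[\chi(S)\mid z,z']=\big\langle\kappa^{-p/4}E[A^{\otimes p}\mid z],\ \kappa^{-p/4}E[A'^{\otimes p}\mid z']\big\rangle.$$
The first tensor has squared norm $\kappa^{-p/2}E[\langle A,\tilde A\rangle^p\mid z]$, where $\tilde A$ is a conditionally independent copy of $A$. This is bounded by Lemma 4, and the same holds for the second tensor. By (2), at correlation $\rho/t\to0$, the left side of (10) is $O(1)$.

Now compute the right side from $F=\sum_{u,v}p_up'_v\chi(S)$, and divide by $\sqrt\kappa$:
$$E[S\chi(S)]+\frac{E\big[\chi'(S)\big(A^TH'A+A'^THA'+\langle H,H'\rangle\big)\big]}\kappa+\frac{E[\chi''(S)\langle HA',H'A\rangle]}{\kappa^{3/2}}=o(1).$$

We estimate the terms conditionally on $(z,z')$. By convex domination, $|HA'|/|H|$ and $|H'A|/|H'|$ have bounded moments of each order (read $0/0$ as $0$). The product $|H||H'|$ has $L^2$ norm $ww'$. Hölder's inequality and $Eww'\le C\kappa$ show that the third term is $O(\kappa^{-1/2})$.

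Next, $A^TH'A=\langle H+AA^T,H'\rangle-\langle H,H'\rangle$. By (8), and because $\operatorname{Var}(Z^TMZ)=2|M|^2$ for symmetric $M$, the first summand has conditional $L^2$ norm at most $Cw'$. It therefore contributes $O(\kappa^{-1/2})$. The term $A'^THA'$ is treated in the same way. We obtain
$$E[S\chi(S)]=E[D\chi'(S)]+o(1).\tag{12}$$

*Step 2: $(D-\bar v)_+\to0$ in probability.* Outside an event of probability $C/K$, we have $w^2,w'^2\le K\kappa$. Condition on such a pair $(z,z')$ and apply Lemma 5 to $H/\sqrt\kappa$ and $H'/\sqrt\kappa$. Replace $s_{jj'}$ by the mean of $D$ on the class pair $(j,j')$. This can only decrease the squared error.

Let $a=\sqrt{1-t}\,A$. By (8) and Bessel's inequality,
$$\big|(1-t)E[1_{J=j}H]+E[1_{J=j}aa^T]\big|\le\sqrt2,$$
and similarly for $H'$. Lemma 4 now gives $\Pr(J=j,J'=j')(s_{jj'}-\bar v)\le C\kappa^{-1/2}$ for each pair. The number of pairs is bounded, so conditionally
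$$\Pr(D>\bar v+2\eta^{1/3})\le2\eta+\eta^{1/3}+o(1).$$
Let $\eta\to0$ and $K\to\infty$.

*Step 3: comparison with a Gaussian.* For Gaussians of correlation $r$, hypercontractivity gives $E|FF'|\le\|F\|_{1+|r|}\|F'\|_{1+|r|}$ [12]. Since eventually $|\rho|/t\le1/3$,
$$E|D|^{3/2}\le E(ww'/\kappa)^{3/2}\le C.$$
Along any subsequence we may therefore assume that $\bar v$ converges and that $(S,D)$ converges in law. Keep the same names for the limits. In the limit, $S$ is sub-Gaussian by Lemma 4, $D\in L^{3/2}$ and $D\le\bar v$. By uniform integrability, (12) holds exactly for monomials.

Summing power series extends the identity to $\chi(s)=e^{i\xi s}$. Fourier inversion and a cutoff extend it to bounded smooth $\chi$ with bounded derivative.

We now use the usual interpolation argument (cf. [17]). Let $G$ be standard normal. For $c\in\mathbb R$ and $0<r<1$, put $F_r(s)=E(s+\sqrt{(1-r)\bar v}\,G-c)_+$. Then
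$$\frac d{dr}EF_r(\sqrt rS)=\tfrac12E\big[(D-\bar v)F_r''(\sqrt rS)\big]\le0.$$
Hence $E(S-c)_+\le E(\sqrt{\bar v}\,G-c)_+$, and the same holds for $-S$.

Return to the sequence, and use $\pm E[1_{\mathcal E}S]\le E(\pm S-c)_++cP_\rho(\mathcal E)$ with $c=\sqrt{\bar v}\,Q^{-1}(P_\rho(\mathcal E))$. With (11), this gives
$$\Big|\frac d{d\rho}Q^{-1}(P_\rho(\mathcal E))\Big|\le\frac{\sqrt\Psi}{1-\omega}+o(\sqrt\kappa),$$
uniformly over all $|\rho|\le\theta$ for which $P_\rho(\mathcal E)$ lies in a fixed interval $[\eta,1-\eta]$.

Clip $P_\rho(\mathcal E)$ to that interval and integrate over $[-\theta,\theta]$. Since $Q(c)-Q(c+2s)\le1-2Q(s)$ for $s\ge0$, we get
$$|P_\theta(\mathcal E)-P_{-\theta}(\mathcal E)|\le1-2Q\big(\theta\sqrt\Psi/(1-\omega)\big)+2\eta+o(1).$$
Let $\eta,\omega\to0$. □

### 3.3 Vanishing Error Rates

The additive errors above are too large for rare events. We will instead express a rare probability through typical values of $\langle A_t,A'_t\rangle$. Throughout this subsection $\theta\to0$, $\theta^2\kappa\to\infty$ and $\sigma=\theta\kappa$. Thus $\sqrt\kappa\ll\sigma\ll\kappa$.

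The next lemma says that adding correlation $\rho$ moves an inner product of approximate centroids upwards by at most about $\rho\Psi$.

**Lemma 6.** *Fix $K$ and a nondecreasing $\chi:\mathbb R\to[0,1]$ with two bounded continuous derivatives. Let $a_0,b_0$ be the centroids of $U,V$. Let $a=a_0+e(U)$ and $b=b_0+e'(V)$, where $E|e|^2,E|e'|^2\le K\sigma$. Put $\Lambda=1+E(|a|^4+|b|^4)/\kappa^2$. Then, uniformly in $0\le\rho\le2\theta$ and $c\in\mathbb R$,*
$$E_\rho\,\chi\Big(\frac{\langle a,b\rangle-\rho\Psi}\sigma-c\Big)\le E_0\,\chi\Big(\frac{\langle a,b\rangle}\sigma-c\Big)+C_\chi\Lambda\frac{\rho^2}{\theta^2}+o(1).$$
*The constant $C_\chi$ does not depend on $K$.*

*Proof.* By translating $\chi$, assume $c=0$. Fix $\eta\in(0,1)$, and apply Lemma 5 under $P_0$ to $e/\sqrt\sigma$ and $e'/\sqrt\sigma$. Put
$$R=1_{JJ'\ne0}\big(\langle a,b\rangle/\sigma-s_{JJ'}\big).$$
The second-moment matrices of $a_0$ and $b_0$ are at most $I$. So $E_0(\langle a,b\rangle-\langle e,e'\rangle)^2=O(\kappa)=o(\sigma^2)$, and $E_0R^2\le2\eta+o(1)$.

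We can write $\sigma R$ as the inner product of a function of $U$ and a function of $V$. To do so, append $\sqrt\sigma(1_{J=j})_{j\ge1}$ to $a$ and $-\sqrt\sigma(s_{jJ'})_{j\ge1}$ to $b$, and set each vector to zero on its class $0$. The appended parts have squared norm $o(\kappa)$. Thus (3) gives
$$E_\rho R^2\le4\eta+C\Lambda\rho^2/\theta^2+o(1).\tag{13}$$

For $j\ne0$,
$$E[1_{J=j}\,aZ^T]=E[1_{J=j}\,a_0a_0^T]+E[1_{J=j}\,eZ^T].$$
The last matrix has norm at most $\sqrt{K\sigma}=o(\sqrt\kappa)$, and the same holds for $b$. Let $I_{jj'}$ be the indicator of $\{J=j,J'=j'\}$, with $j,j'\ne0$. By (2) and Lemma 4,
$$E_\rho[I_{jj'}\langle a,b\rangle]\le E_0[I_{jj'}\langle a,b\rangle]+\rho\Psi E_0I_{jj'}+o(\sigma),\qquad E_\rho I_{jj'}=E_0I_{jj'}+O(\rho).$$
Therefore
$$E_\rho[I_{jj'}(R-\rho\Psi/\sigma)]\le E_0[I_{jj'}|R|]+o(1).\tag{14}$$

On $\{JJ'\ne0\}$, Taylor's formula gives
$$\chi\Big(\frac{\langle a,b\rangle-\rho\Psi}\sigma\Big)\le\chi(s_{JJ'})+\chi'(s_{JJ'})\Big(R-\frac{\rho\Psi}\sigma\Big)+C_\chi\Big(R-\frac{\rho\Psi}\sigma\Big)^2.$$
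Take $P_\rho$-expectations over this event.

- The first term contributes at most $E_0\chi(\langle a,b\rangle/\sigma)+C_\chi E_0|R|+o(1)$.
- The second contributes at most $C_\chi E_0|R|+o(1)$, by (14) and $\chi'\ge0$.
- The third is bounded using (13) and $\Psi\le2\kappa$.

The complementary event contributes at most $2\eta$. Letting $\eta\to0$ proves the lemma. □

*Proof of Proposition 2.* It suffices to treat $P_{-\theta}$, since we may replace $g(z)$ by $g(-z)$. Fix $\omega\in(0,1/4)$. The interval $[\theta,\omega]$ contains at least $\omega/(2\theta)$ disjoint intervals of length $\theta$. By (9), one of them, say $[\tau,T]$, satisfies
$$E|A_s-A_t|^2+E|A'_s-A'_t|^2\le C\sigma/\omega\qquad\text{for all }s,t\in[\tau,T].\tag{15}$$

For $s\in[\tau,T]$, define a coupling $P^s$ of the two Brownian motions. Let $dY=-dX$ on $[0,\theta]$, let $dY=dX$ on $[\tau,s]$, and let the increments be independent elsewhere. Shifting a correlation by shared noise is also used in [6]. The endpoints $(X_1,Y_1)$ have law $P_{-\theta}$ under $P^\tau$ and law $P_0$ under $P^T$. Let $\mathcal F_t$ be the joint filtration.

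*Step 1: change of measure.* Fix $u,v$, and write $A^u_t=\nabla\ln p_u(t,X_t)$ and $A'^v_t=\nabla\ln p'_v(t,Y_t)$. Under $P^T$, Itô's formula shows that
$$p_u(s,X_s)\,p'_v(s,Y_s)\exp\Big(-\int_\tau^s\langle A^u_t,A'^v_t\rangle\,dt\Big),\qquad\tau\le s\le T,$$
is a nonnegative local martingale, hence a supermartingale. Its initial mean is $P_{-\theta}(U=u,V=v)$. At $s=T$, the first two factors equal $P^T(U=u,V=v\mid\mathcal F_T)$. Summing over $\mathcal E$ gives
$$P_{-\theta}(\mathcal E)\ge E^T\Big[1_{\mathcal E}\exp\Big(-\int_\tau^T\langle A_t,A'_t\rangle\,dt\Big)\Big].\tag{16}$$

*Step 2: the integrand.* We claim that, uniformly in $t\in[\tau,T]$,
$$E^T\Big(\langle A_t,A'_t\rangle-\frac{(T-t)\Psi}{(1-\omega)^2}\Big)_+=o(\sigma).\tag{17}$$
Put $a=\sqrt{1-\tau}\,A_t$ and $b=\sqrt{1-\tau}\,A'_t$. Fix $\eta>0$, and choose $\chi$ as in Lemma 6, equal to $0$ below $\eta/2$ and to $1$ above $\eta$. For a fixed integer $L$, let
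$$s_i=t+\frac{i(T-t)}L,\qquad\rho_i=\frac{s_{i+1}-s_i}{1-s_i}\le\frac{2\theta}L,\qquad G_i=E^{s_i}\chi\Big(\frac{\langle a,b\rangle-\Psi\sum_{j<i}\rho_j}\sigma\Big).$$
Under $P^t$, the hashes are independent given $\mathcal F_t$. So $E^t\langle a,b\rangle^2\le C\kappa$, and $G_0=o(1)$.

The measures $P^{s_i}$ and $P^{s_{i+1}}$ agree on $\mathcal F_{s_i}$. Given $\mathcal F_{s_i}$, the normalized remaining increments have correlation $0$ under the first and $\rho_i$ under the second. The vectors $a,b$ are then functions of $U,V$, and the centroids are $\sqrt{1-s_i}\,A_{s_i}$ and $\sqrt{1-s_i}\,A'_{s_i}$.

By (15) and Markov's inequality, the hypothesis of Lemma 6 holds conditionally, outside an event of probability $C/(\omega K)$. The conditional value of $\Lambda$ has bounded mean by Lemma 4. Hence
$$G_{i+1}\le G_i+\frac{C_\chi}{L^2}+\frac C{\omega K}+o(1).$$
Sum over $i$ and pass to the limit. Then let $K\to\infty$, and afterwards $L\to\infty$. Since $\sum_i\rho_i\le(T-t)/(1-\omega)$, we obtain
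$$P^T\Big(\langle A_t,A'_t\rangle>\frac{(T-t)\Psi}{(1-\omega)^2}+2\eta\sigma\Big)\to0.$$
Applying (3) conditionally on $\mathcal F_t$ gives $E^T\langle A_t,A'_t\rangle^2\le C(\kappa+\theta^2\kappa^2)=O(\sigma^2)$. So (17) follows by uniform integrability.

*Step 3: conclusion.* Integrate (17) over $t$ and apply Markov's inequality. With $P^T$-probability $1-o(1)$, the integral in (16) is at most $\theta^2\Psi/(2(1-\omega)^2)+o(\theta^2\kappa)$. Since $P^T(\mathcal E)=P_0(\mathcal E)$, letting $\omega\to0$ slowly completes the proof. □

### 3.4 Comparison with Random Hyperplanes

For RHH and a positive instance on the margin, the number of disagreeing bits is binomial with parameters $k$ and $\frac12-\epsilon$. Its exact requirement as $\epsilon\to0$ is therefore $(1+o(1))Q^{-1}(\delta)^2/(4\epsilon^2)$ bits. This exceeds the optimum by the factor $c_*/2\approx1.393$ at every error rate, so a finer analysis of RHH cannot close the gap. Table 1 evaluates the three formulas.

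**Table 1.** Limiting values of $k\epsilon^2$ for $k=\ell$

| label error $\delta$ | bound of [1] | RHH, exact | optimum |
|---|---|---|---|
| $10^{-1}$ | 1.151 | 0.411 | 0.295 |
| $10^{-2}$ | 2.303 | 1.353 | 0.971 |
| $10^{-6}$ | 6.908 | 5.649 | 4.055 |

The RCH classifier is linear in the decoded codewords rather than in the stored bits. It can be evaluated with one table lookup per block. For a fixed relative gap to the optimum, the codebook does not depend on $m$, $\epsilon$ or $\delta$. Our codebooks do grow as that gap shrinks.

### 3.5 Large Margin Classifiers and Whole Data Sets

**Definition 5.** *Points $x_1,\dots,x_n$ with labels $y_i=\operatorname{sign}\langle h,x_i\rangle$ form an $\epsilon$-robust data set if every pair $(h,x_i)$ is $\epsilon$-robust.*

Theorem 2 of [1] states the length $(\frac12+\epsilon)\ln(n/\delta)/(\gamma^2\epsilon^2)$. The event used in its proof is $y_i\cos(h',x_i')>2(1-\gamma)\epsilon$ for all $i$. For small $\epsilon$, part 1 below gives a larger margin from a shorter hash. Part 2 shows that its length is optimal for preserving labels, which is the case $\gamma=1$. Part 3 covers $k$-bit models chosen after seeing the data.

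**Theorem 2.** *Fix $\eta\in(0,1)$ and let $k=\ell$.*

1. *There are a codebook and $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $0<\gamma\le1$, $0<\delta\le1/2$, and*
$$k\ge\frac{1+\eta}{c_*\gamma^2\epsilon^2}\ln\frac n\delta.$$
*On any $\epsilon$-robust data set of $n$ points, RCH satisfies $y_i\cos(h',x_i')>2.24(1-\gamma)\epsilon$ for all $i$ with probability at least $1-\delta$.*
2. *Let $\epsilon\to0$, $\delta\le1/2$, $n/\delta\to\infty$ and $m\epsilon^2/\ln(n/\delta)\to\infty$. If $k\le(1-\eta)\ln(n/\delta)/(c_*\epsilon^2)$, then eventually every scheme has an $\epsilon$-robust data set of at most $n$ points on which it mislabels some point with probability greater than $\delta$.*
3. *Let $\epsilon\to0$, $\ln n/\ln(1/\epsilon)\to\infty$ and $m\epsilon^2/\ln n\to\infty$. If $k\le(1-\eta)\ln n/(c_*\epsilon^2)$, then every scheme has an $\epsilon$-robust data set of $n$ points for which, with probability $1-o(1)$, no $v\in\{0,1\}^k$ satisfies $\psi(f(x_i),v)=y_i$ for all $i$.*

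*Proof.* For part 1, note that $|h'|=|x_i'|=\sqrt B$ and $\pi\lambda>2.247$. Use Lemma 3 with a sufficiently small tolerance, apply (5) with $\nu=0$, and take a union bound.

For part 2, put $L=\ln(n/\delta)$ and pad the hashes to the largest permitted length. Let $\theta'=(1+\eta/10)\theta$ and $p=e^{-(1-\eta/2)L}$. Draw a standard Gaussian $h$. Given $h$, draw independent examples $x=y\theta'h+\sqrt{1-\theta'^2}\,Z$ with uniform signs $y$.

Fix the randomness of the scheme, and let $\operatorname{err}(h)$ be the conditional probability of mislabelling one example. We claim that, uniformly over the maps $f,g,\psi$,
$$\Pr(\operatorname{err}(h)<p)\to0.\tag{18}$$
Suppose instead that this probability is at least $c>0$. Append the indicator of $\{\operatorname{err}(h)<p\}$ to $g$ as one extra bit. One of the two events $\{\psi=\pm1,\ \operatorname{err}(h)<p\}$ has $P_0$-probability at least $c/2$. Proposition 2 then gives, eventually,
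$$p\ge E\big[\operatorname{err}(h)1_{\operatorname{err}(h)<p}\big]\ge\tfrac12\,(c/2-o(1))\,e^{-(1-3\eta/4)L}.$$
This is impossible as $L\to\infty$, so (18) holds.

Draw $n'=\min(n,\lceil10/p\rceil)$ examples. Eventually $10\delta\le n'p\le11$. By (6), all of them are robust and carry their true labels, except with probability $o(n'p)$. By (18), the probability that this holds and that some label is predicted wrongly is at least
$$(1-o(1))(1-e^{-n'p})\ge(1-o(1))(1-e^{-10\delta})>\delta.$$
Averaging gives a fixed data set with the required property.

For part 3, repeat the argument with $L=\ln n$ and $n$ examples. Let $g(h)$ be the string $v$ with the least conditional error. By (18), for all but an $o(1)$ fraction of $h$, every string has error at least $p=n^{-1+\eta/2}$. The probability that some string fits all $n$ examples is then at most $2^k\exp(-n^{\eta/2})$. This tends to zero because $k=n^{o(1)}$. By (6), the data set is robust with probability $1-o(1)$, and averaging completes the proof. □

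## 4 Conclusion

For small margins in high dimension, the best label error attainable from two hashes of comparable length is governed by the single quantity $\epsilon\sqrt{\Psi(k,\ell)}$. This holds at constant and at vanishing error rates. Blockwise quantization of random projections attains the optimum asymptotically, and random hyperplanes use 39% more bits.

The results are asymptotic, and we have not given rates for the $o(1)$ terms. We leave open the optimal constant for a fixed margin, and the best constant for decision rules that are linear in the stored bits themselves.
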